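# Perfect Secrecy Over the Degraded Wiretap Channel With Causal State Information and Secure Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degraded wiretap channel with causal state information and secure rate-limited feedback when the leakage must be exactly zero and the error probability must vanish.

If the transition matrix from the legitimate output to the eavesdropper has linearly independent rows, the capacity at every feedback rate $R_f>0$ is $\max_{p(x|s)}\min\{I(X;Y|S),\,H(S|Y)+R_f\}$. If the matrix from the input–state pair to the eavesdropper also has independent rows, the capacity without feedback is zero. Under both conditions we find the exact capacity when only $b$ bits are fed back during the entire transmission. Unless it is zero for all $b$, it increases strictly with every additional bit.

In the coding scheme, one accept/reject bit makes a nearly uniform key exactly uniform. The converse gives one constraint for each interval between feedback symbols. We also give a lower bound for all finite degraded channels, and show that our upper bound can be loose when only the decoder knows the state.

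## I. Introduction

Information theoretic security protects a message without assumptions on the adversary's computing power. In Shannon's formulation [1], the adversary's observation is independent of the message, and the price is a key as long as the message. Wyner [2] removed the key by exploiting channel noise and weakening the requirement. In his wiretap channel, Alice encodes a message $M$ into $X^n$, Bob decodes it from $Y^n$, and Eve's observation $Z^n$ need only satisfy $I(M;Z^n)=o(n)$.

Two further sources of secrecy were found later: a secure feedback link [3], [4], and a channel state known causally to Alice and Bob [5]. Cohen and Cohen [6] combined them. For a degraded channel $p(y|x,s)p(z|y)$ with feedback rate $R_f$, their secrecy capacity is

$$
C_s(R_f)=\max_{p(x|s)}\min\{I(X;Y|S),\ I(X;Y|S)-I(X;Z|S)+H(S|Z)+R_f\}. \tag{1}
$$

Their scheme protects three parts of the message by a wiretap code, a key drawn from the state, and a fresh key sent over the feedback link. In their analysis the third part leaks nothing, while the other two leak a little.

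Yet the state key, like the feedback key, is used as a one-time pad. Can it be made perfect too? More generally, what is the capacity $C_p$ under Shannon's requirement $I(M;Z^n)=0$, and is a fresh key still the best use of the feedback?

### Main Contribution

When $p(z|y)$ has linearly independent rows, we prove that

$$
C_p(R_f)=\max_{p(x|s)}\min\{I(X;Y|S),\ H(S|Y)+R_f\}\qquad\text{for all }R_f>0. \tag{2}
$$

Suppose that $p(z|x,s)$ also has independent rows. Then feedback that carries only a fresh key achieves at most $R_f$. The state becomes useful only when Bob reports something about what he has observed, and a few such bits are enough.

Under these two conditions we determine the capacity for every feedback rate and every number of feedback rounds. In one example, a total of $0,1,2,3,\dots$ feedback bits gives the capacities

$$
0,\quad \tfrac13,\quad \tfrac37,\quad \tfrac7{15},\quad\dots
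$$

in bits per channel use. Both conditions hold for almost every degraded channel with $|\mathcal X||\mathcal S|\le|\mathcal Y|\le|\mathcal Z|$.

These results follow from more general bounds, which also cover a state known only to the decoder. In that case the bounds meet for some channels, but we exhibit a binary channel for which the upper bound is not achievable.

Section II defines the model and Section III reviews earlier work. Section IV states the bounds, which are proved in Sections V and VI. Section VII treats special cases, and Section VIII concludes.

## II. Problem Formulation

Alphabets are finite and logarithms are binary. We write $h$ for the binary entropy function and $*$ for binary convolution.

The states $S_i$ are i.i.d., with $p(s)>0$, and are known causally to Alice and Bob. The channel is memoryless and degraded:

$$
p(y,z|x,s)=W(y|x,s)\,p(z|y,s).
$$

This includes the degraded channels of [6].

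The message $M$ is uniform. Before channel use $i$, Bob securely sends $K_i\in\mathcal K_i$, drawn from $p(k_i|y^{i-1},s^{i-1},k^{i-1})$. Thus the feedback may depend on the states, as in [6, Sec. VII-D]. The alphabets $\mathcal K_i$ are fixed in advance. Alice draws $X_i$ from $p(x_i|m,x^{i-1},s^i,k^i)$, and Bob decodes from $(Y^n,S^n,K^n)$.

A rate is achievable with *perfect secrecy* if it is approached by codes whose error probability tends to zero and each of which satisfies $I(M;Z^n)=0$. We consider two capacities.

- For $C_p(R_f)$, the constraint is $\sum_i\log|\mathcal K_i|\le nR_f$.
- For $C_p(R_f,b)$, the constraints are that $\sum_i\log|\mathcal K_i|\le nR_f+b$ and that $|\mathcal K_i|>1$ for at most $b$ indices $i\ge2$.

In particular, $C_p(0,b)$ is the capacity with $b$ feedback bits in total.

Let $g(y,s)$ label the distinct rows of $p(z|y,s)$, so two pairs have the same label exactly when their rows are equal. Put $G=g(Y,S)$. Bob knows $G$, and Eve observes it through a channel $p(z|g)$. The upper bounds use the following rank conditions.

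- **(R1)** The rows of $p(z|g)$ are linearly independent.
- **(R2)** The $|\mathcal X||\mathcal S|$ rows of $p(z|x,s)$ are linearly independent.

If $p(z|y,s)=p(z|y)$ has independent rows, then (R1) holds with $G=Y$.

## III. Related Work

Many papers use the term "perfect secrecy" for a vanishing leakage rate. Here it always means exact independence.

### A. Channel State Information

Chia and El Gamal [5] extracted a key from the state in one block and used it in the next. We keep this block structure. Han and Sasaki [7] treated causal state under strong secrecy, $I(M;Z^n)\to0$. For the basic wiretap and key agreement models, passing from weak to strong secrecy costs no rate [8]. Those arguments leave a small leakage, which our results show cannot always be removed.

### B. Feedback

Ahlswede and Cai [3] considered output feedback. Ardestanizadeh *et al.* [4] showed that a fresh key is an optimal use of rate-limited feedback on degraded channels. Later work includes generalized feedback [9], a strong converse [10], and dependence balance bounds [11]. All of these allow nonzero leakage. In the model of Lai *et al.* [12], Bob's feedback jams Eve, which is impossible here.

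Langberg and Effros [13] constructed a multiuser network whose capacity region grows when a single bit of communication is added. The effect found here has a different cause and concerns one sender and one legitimate receiver.

### C. Exact Independence and Key Agreement

The fact that a full-rank channel obstructs exact independence is known from perfect privacy [14], [15]. Obtaining exactly uniform bits by rejection goes back to von Neumann [16]. In our setting, Bob must apply rejection to a key held by Alice, which he may have decoded incorrectly.

The factorization condition in Corollary 1 comes from Csiszár and Narayan's work on zero undetected error [17]. Lemma 3 is a form of the key agreement converse of [18], [19] and of the recursive lemmas in [4], [6]. Theorem 3 combines Marton's coupling inequality [20] with a change of measure in the spirit of [21].

## IV. Main Results

### A. Lower Bound

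Let $P=p(s)p(x|s)W(y|x,s)$. Optimization over $P$ always means optimization over $p(x|s)$. Define

$$
J(P)=I(X;Y|S),\qquad \Lambda(P)=J(P)-I(X;G|S)+H(S|G).
$$

Since

$$
\Lambda(P)=I(X,S;Y,S|G)=H(Y,S|G)-H(Y|X,S,G),
$$

the function $\Lambda$, like $J$, is continuous and concave.

Let $\mathcal Q(P)$ be the set of distributions $Q\ll P$ of $(X,Y,S)$ such that

$$
Q_{XS}=P_{XS},\qquad Q_{YS}=P_{YS},\qquad I_Q(X;Y|S)\le J(P).
$$

Our scheme produces a perfect key at rate

$$
\Lambda_0(P)=J(P)-\max_{Q\in\mathcal Q(P)}\{I_Q(X;G|S)-D(Q\|P)\}+H(S|G). \tag{3}
$$

We have $P\in\mathcal Q(P)$, and every $Q\in\mathcal Q(P)$ satisfies $I_Q(X;G|S)\le I_Q(X;Y|S)\le J(P)$. Hence

$$
H(S|G)\le\Lambda_0(P)\le\Lambda(P). \tag{4}
$$

If $\Lambda_0(P)=0$, the maximizer in (3) must have $D(Q\|P)=0$. Therefore $\Lambda_0(P)>0$ whenever $\Lambda(P)>0$.

Given time fractions $\tau_0,\dots,\tau_b\ge0$ with sum one and distributions $P_0,\dots,P_b$, define the *cuts*

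$$
c_j=\sum_{i<j}\tau_i\Lambda(P_i)+\sum_{i>j}\tau_iJ(P_i),\qquad 0\le j\le b.
$$

The cut $c_j$ counts the key generated before block $j$ and the information carried after it. Block $j$ itself contributes nothing. Let

$$
\Psi_b(R_f)=\sup_{(\tau_i,P_i)}\min\Big\{\sum_{i=0}^b\tau_iJ(P_i),\ R_f+\min_jc_j\Big\},
$$

and let $\Psi_b^0(R_f)$ be the same expression with $\Lambda_0$ in place of $\Lambda$.

**Theorem 1.** *For every channel of Section II, every $R_f\ge0$ and every $b\ge0$,*

$$
C_p(R_f,b)\ge\Psi_b^0(R_f).
$$

*For every $R_f>0$,*

$$
C_p(R_f)\ge\sup_P\min\{J(P),\ \Lambda_0(P)+R_f\}.
$$

### B. Upper Bound

**Theorem 2.** *Under (R1), both $C_p(R_f)$ and $C_p(R_f,b)$ are at most*

$$
\max_P\min\{J(P),\ \Lambda(P)+R_f\}. \tag{5}
$$

*Under (R1) and (R2), $C_p(R_f,b)\le\Psi_b(R_f)$.*

### C. Complete Characterization of the Perfect Secrecy Capacity

**Corollary 1.** *Assume (R1) and one of the following:*

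*(i) $Y$ is a function of $(G,S)$;*

*(ii) there are positive functions $f_1,f_2$ with $W(y|x,s)=f_1(x,s)f_2(y,s)$ whenever $W(y|x,s)>0$.*

*Then $C_p(R_f)$ equals (5) for all $R_f>0$. If (R2) also holds, then $C_p(R_f,b)=\Psi_b(R_f)$ for all $R_f\ge0$ and $b\ge0$.*

*Proof.* It suffices to show that $\Lambda_0=\Lambda$. In case (i), $\Lambda=H(S|G)$ and (4) applies. In case (ii), the marginal constraints give $\mathbb E_Q\log W=\mathbb E_P\log W$ for every $Q\in\mathcal Q(P)$. Thus $D(Q\|P)=I_Q(X;Y|S)-J(P)\le0$, and $\mathcal Q(P)=\{P\}$. ∎

Case (i) with $G=Y$ gives (2).

**Corollary 2.** *Assume (R1), (R2), and (i) or (ii). If $R^*=\max_P\min\{J(P),\Lambda(P)\}$ is positive, then*

$$
0=C_p(0,0)<C_p(0,1)<C_p(0,2)<\cdots,\qquad \lim_{b\to\infty}C_p(0,b)=R^*.
$$

*Proof.* By Corollary 1, $C_p(0,b)=\Psi_b:=\max\min_jc_j$, and $\Psi_0=0$. Let $P^*$ attain $R^*$. Equal blocks using $P^*$ give $\Psi_b\ge\frac b{b+1}R^*$.

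We first show that $\Psi_b<R^*$. Suppose all cuts are at least $R^*$. Discard the blocks with $\tau_i=0$, renumber, and put $\bar P=\sum_i\tau_iP_i$. By (R2), the rows of $W(\cdot|\cdot,s)$ are independent for each $s$, so $J$ is strictly concave.

It follows that $J(\bar P)>c_0\ge R^*$. Indeed, strict concavity applies if the $P_i$ differ, and otherwise $c_0=(1-\tau_0)J(\bar P)$. Concavity and the last cut also give $\Lambda(\bar P)\ge R^*$. If some $P$ had $\Lambda(P)>R^*$, moving $\bar P$ slightly toward $P$ would make both $J$ and $\Lambda$ exceed $R^*$, which is impossible. So $\Lambda\le R^*$ everywhere. The last cut omits a block of positive length, so it is smaller than $R^*$, a contradiction.

Now take an optimizer of $\Psi_b$ and an index $l$ with $\tau_lJ(P_l)>0$. Such an index exists for $b\ge1$ because $\Psi_b>0$; for $b=0$, use $P^*$. Insert a block of length $\eta$ using $P^*$ just before block $l$, and scale the other lengths by $1-\eta$.

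Every old cut is now at least $(1-\eta)\Psi_b+\eta R^*>\Psi_b$. The new cut is $(1-\eta)(c_l+\tau_lJ(P_l))$, which exceeds $\Psi_b$ for small $\eta$. Hence $\Psi_{b+1}>\Psi_b$. ∎

### D. Examples

Consider the binary example of [6]. The state is Bernoulli$(q)$, the main channel is a binary symmetric channel BSC$(p_s)$ in state $s$, and Eve observes $Y$ through a BSC$(p_z)$ with $p_z\ne\frac12$. A uniform input maximizes both terms of (2), so for $R_f>0$,

$$
C_p(R_f)=\min\{1-(1-q)h(p_0)-qh(p_1),\ h(q)+R_f\}.
$$

The whole state key survives, but the noise on Eve's link contributes nothing.

Next let $X$ be binary, let $S$ be a uniform bit, and let $Z=Y=(X,S\oplus N)$. Here $N$ is independent Bernoulli$(q)$ noise with $0<q<\frac12$. Conditions (R1), (R2) and (i) hold. A uniform input independent of $S$ attains both $\max J=1$ and $\max\Lambda=\rho:=h(q)$. We obtain

$$
C_p(0,b)=\frac{\rho+\rho^2+\dots+\rho^b}{1+\rho+\dots+\rho^b}. \tag{6}
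$$

To see this, note that $\tau_j\propto\rho^j$ makes every cut equal to (6). Conversely, for any $\tau$, the average of the cuts with weights proportional to $\rho^{b-j}$ equals (6). Taking $\rho=\frac12$ gives the sequence in Section I.

## V. Lower Bound

### A. Making a Key Exactly Uniform

In the next lemma, Alice holds $U$, Bob holds $B$, and Eve holds $\Gamma$.

**Lemma 1.** *Let $U,B$ be finite random variables, and let $\hat U$ and $\Gamma$ be functions of $B$, where $\Gamma$ takes at most $\nu$ values. Suppose that a set $\mathcal B$ satisfies*

$$
\Pr(U=\hat U,\ B\in\mathcal B)\ge1-\epsilon,\qquad
\Pr(U=u,\ B\in\mathcal B\mid\Gamma=\gamma)\le\mu\quad\text{for all }u,\gamma.
$$

*Let the integer $N\ge1$ and $\theta\in(0,\frac14]$ satisfy $2N\nu\,e^{-\theta^2/(3N\mu)}<1$. Then there are a map $\varphi$ into $\{1,\dots,N\}$ and a bit $F$, generated randomly from $B$, such that $\Pr(F=0)\le4\epsilon+\theta$ and*

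$$
\Pr(\varphi(U)=v,\ F=1\mid\Gamma=\gamma)\quad\text{does not depend on }v.
$$

*Proof.* Fix $\gamma$ and condition all probabilities on $\Gamma=\gamma$. Put

$$
\begin{aligned}
w_v&=\Pr(\varphi(U)=v,\ U=\hat U,\ B\in\mathcal B),& w&=\textstyle\sum_vw_v,\\
e_{vv'}&=\Pr(\varphi(U)=v,\ \varphi(\hat U)=v',\ U\ne\hat U,\ B\in\mathcal B),& e_v&=\textstyle\sum_{v'}e_{vv'}.
\end{aligned}
$$

The number $w$ does not depend on $\varphi$.

Choose the values of $\varphi$ independently and uniformly. Each of $w_v$ and $e_v$ is then a sum of independent terms in $[0,\mu]$, with variance at most $\mu/N$. Their means are $w/N$ and at most $(1-w)/N$. By Bernstein's inequality, each of the bounds

$$
w_v\ge\frac{w-\theta}N,\qquad e_v\le\frac{1-w+\theta}N
$$

fails with probability at most $e^{-\theta^2/(3N\mu)}$. So some $\varphi$ satisfies them for all $v$ and $\gamma$.

If $w<\frac34$, Bob sets $F=0$. Otherwise put $t=(w-\theta)/N>0$, so that $e_v\le t\le w_v$ for every $v$. The continuous map

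$$
(a_v)_v\longmapsto\Big(\frac{t-\sum_{v'}e_{vv'}a_{v'}}{w_v}\Big)_v
$$

sends $[0,1]^N$ into itself, and so has a fixed point $a$ by Brouwer's theorem.

Bob sets $F=1$ with probability $a_{\varphi(\hat U)}$ if $B\in\mathcal B$, and sets $F=0$ otherwise. Then

$$
\Pr(\varphi(U)=v,\ F=1)=w_va_v+\sum_{v'}e_{vv'}a_{v'}=t
$$

for all $v$. In both cases $\Pr(F=0)\le4(1-w)+\theta$. Averaging over $\gamma$ completes the proof. ∎

### B. Coding Within One Block

**Lemma 2.** *Fix $P$ and $\delta>0$, and put*

$$
\ell=\lfloor m[J(P)-\delta]^+\rfloor,\qquad \kappa=\lfloor m[\Lambda_0(P)-4\delta]^+\rfloor.
$$

*There are codes of length $m$ in which Alice sends a uniform $L\in\{0,1\}^\ell$ without feedback and forms a key $V\in\{0,1\}^\kappa$, and Bob forms $\hat L,\hat V$ and a bit $F$, such that:*

*(a) $\Pr(\hat L=L,\ \hat V=V,\ F=1)\to1$ as $m\to\infty$;*

*(b) given $F=1$ and any value of $G^m$, the key $V$ is exactly uniform.*

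*Proof.* Write $J$ and $\Lambda_0$ for their values at $P$. Let $\eta>0$ be small. We use the standard bounds on types [22].

*Codebook.* Draw $x_i(l,s)\sim p(x|s)$ independently for all $i,l,s$. Alice sends $X_i=x_i(L,S_i)$. Given $B=(y^m,s^m)$, let $Q_l$ be the joint type of $(x_i(l,s_i),y_i,s_i)_{i\le m}$. Bob chooses $\hat L$ to maximize $I_{Q_l}(X;Y|S)$.

Let $\mathcal B$ consist of the pairs $(y^m,s^m)$ whose type is within $\eta$ of $P_{YS}$ and for which $I_{Q_l}(X;Y|S)\le J+\eta$ for *every* $l$.

Over the random codebook, $Q_L\to P$ in probability. For $l\ne L$,

$$
\Pr\big(I_{Q_l}(X;Y|S)\ge J-\delta/2\big)\le\mathrm{poly}(m)\,2^{-m(J-\delta/2)}.
$$

By the union bound, we can fix codebooks for which three events have probability tending to one: $\hat L=L$; $B\in\mathcal B$; and the type of $(X^m,S^m)$ is within $\eta$ of $P_{XS}$. If $\kappa=0$, take $F\equiv1$. Assume now that $\kappa>0$.

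*Raw key.* On the third event, Alice sets $U=(L,S^m)$. Otherwise she draws $U$ uniformly from a separate set of size $\lceil2^{m\Lambda_0}\rceil$. Bob sets $\hat U=(\hat L,S^m)$.

Fix a value $u=(l,s^m)$ of the first kind and a sequence $\gamma$. For a joint type $Q$, at most $2^{mH_Q(Y|X,S,G)}$ sequences $y^m$ give both $Q_l=Q$ and $G^m=\gamma$. Each has channel probability

$$
2^{-m[H_Q(Y|X,S)+D(Q\|Q_{XS}W)]}.
$$

Also $p(s^m)\le2^{-mH_Q(S)}$. Summing over types gives

$$
\Pr(U=u,\ B\in\mathcal B,\ G^m=\gamma)\le\mathrm{poly}(m)\,2^{-\ell-m\min_{\mathcal Q_\eta}\psi}, \tag{7}
$$

where

$$
\psi(Q)=H_Q(S)+H_Q(G|X,S)+D(Q\|Q_{XS}W).
$$

Here $\mathcal Q_\eta$ is the set of distributions that vanish where $W=0$ and satisfy the three constraints of $\mathcal Q(P)$ to within $\eta$.

These compact sets decrease to $\mathcal Q(P)$ as $\eta\downarrow0$, and $\psi$ is continuous on them. By (3),

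$$
\min_{\mathcal Q(P)}\psi=H(G)+\Lambda_0-J.
$$

So for small $\eta$ and large $m$, the bound (7) is at most $2^{-m(H(G)+\Lambda_0-2\delta)}$.

*Conditioning on $G^m$.* For small $\eta$ and large $m$, the pairs in $\mathcal B$ produce at most $2^{m(H(G)+\delta/2)}$ sequences $\gamma$. Remove from $\mathcal B$ the pairs whose $\gamma$ has probability below $2^{-m(H(G)+\delta)}$. This removes probability at most $2^{-m\delta/2}$, and afterwards

$$
\Pr(U=u,\ B\in\mathcal B\mid G^m=\gamma)\le\mu:=2^{-m(\Lambda_0-3\delta)}.
$$

Values $u$ in the separate set satisfy this bound too, because of the size of that set.

Apply Lemma 1 with $\Gamma=G^m$, $N=2^\kappa$ and $\theta=1/m$. Its condition holds for large $m$, since $N\mu\le2^{-m\delta}$. Take $V=\varphi(U)$ and $\hat V=\varphi(\hat U)$. ∎

### C. Achievability of $\Psi_b^0$

Fix $(\tau_j,P_j)_{j=0}^b$. By continuity in $\tau$, we may assume that all $\tau_j>0$. Block $j$ has length $\lfloor n\tau_j\rfloor$ and uses Lemma 2 for $P_j$, with parameters $\ell_j,\kappa_j$. Any remaining channel uses carry a fixed symbol.

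*Encoding (Alice).* Before transmission, Bob sends a fresh uniform key $V_{-1}$ of $\kappa_{-1}=\lfloor nR_f\rfloor$ bits. The key stream is the concatenation $V_{-1}V_0V_1\cdots$. Put $\sigma_{-1}=0$ and

$$
\sigma_j=\min\Big\{\sigma_{j-1}+\ell_j,\ \sum_{i=-1}^{j-1}\kappa_i\Big\}. \tag{8}
$$

The message has $\sigma_b$ bits. For $\sigma_{j-1}<r\le\sigma_j$, Alice adds message bit $r$ to key bit $r$ modulo two and places the result in $L_j$. She fills the rest of $L_j$ with fresh uniform bits.

After block $j<b$, Bob feeds back $F_j$. If $F_j=0$, both parties send fixed symbols from then on.

*Decoding (Bob).* Consider a virtual run that never stops. Because the message bits are independent and uniform, $L_j$ is uniform and independent of $V_{-1}$ and of the earlier blocks. Thus $V_{-1}$ and the $b+1$ blocks are mutually independent, and each block has the law of Lemma 2.

By (a), with probability tending to one no block is rejected and Bob recovers every $L_j$ and $V_j$. He then recovers $M$.

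*Information leakage (Eve).* Let $t$ be the last block actually sent. The real and virtual runs agree through block $t$. Condition on $t$ and on the $G$-sequences of blocks $0,\dots,t$. This conditions each block on an event of its own, so the blocks remain independent. By (b), each $V_i$ with $i<t$ is uniform. The message bits beyond $\sigma_t$ are unused, so they remain uniform and independent of the others.

Take a nonempty set $\mathcal I\subseteq\{1,\dots,\sigma_t\}$, and let $V_i$ contain key bit number $\min\mathcal I$. By (8), $i<t$ and $\min\mathcal I>\sigma_i$. Hence every message bit in $\mathcal I$ is sent after block $i$.

The parity of these message bits is therefore a nontrivial parity of $V_i$ plus a function of later blocks, so it is unbiased. This argument does not require $V_i$ to be independent of $L_i$.

Since all nontrivial parities are unbiased, $M$ is conditionally uniform. The rest of $G^n$ is produced by a fixed input. Thus $I(M;G^n)=0$, and so $I(M;Z^n)=0$. Because we conditioned on $t$, the bits $F_j$ could even be public.

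*Rate.* Unrolling (8) gives

$$
\sigma_b=\min\Big\{\sum_{i=0}^b\ell_i,\ \min_{0\le j\le b}\Big[\sum_{i=-1}^{j-1}\kappa_i+\sum_{i>j}\ell_i\Big]\Big\}.
$$

Dividing by $n$, and letting $n\to\infty$ and then $\delta\to0$, proves the first claim of Theorem 1.

For the second, use equal blocks, a single $P$, and an initial key of rate $R_f'<R_f$. For large $n$, the feedback totals at most $nR_f'+b\le nR_f$ bits. The resulting rate is at least $\frac b{b+1}\min\{J(P),\Lambda_0(P)+R_f'\}$. Let $b\to\infty$ and $R_f'\uparrow R_f$. ∎

## VI. Upper Bound

Represent the local randomness by independent finite seeds $\omega$ at Alice and $\omega'$ at Bob, with $M$ included in $\omega$. Their views at time $i$ are

$$
A_i=(\omega,S^i,K^i),\qquad B_i=(\omega',S^i,Y^i).
$$

Then $X_i$ is a function of $A_i$, $K_i$ is a function of $B_{i-1}$, and the decoded message is a function of $B_n$.

**Lemma 3.** *Let $E^n$ be the output of any memoryless channel with inputs $(Y_i,S_i)$, and put $\Phi_i=I(A_i;B_i|E^i)$. Then $\Phi_0=0$ and*

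$$
\Phi_i\le\Phi_{i-1}+H(K_i)+\lambda_i,
$$

*where*

$$
\lambda_i=H(Y_i,S_i|B_{i-1},E_i)-H(Y_i|X_i,S_i,E_i)\le I(X_i,S_i;Y_i,S_i|E_i).
$$

*Proof.* By the chain rule,

$$
\Phi_i=I(A_i;B_{i-1}|E^i)+I(A_i;Y_i,S_i|B_{i-1},E^i).
$$

Given $(X_i,S_i)$, the pair $(Y_i,E_i)$ is independent of $(A_i,B_{i-1},E^{i-1})$. So the second term is at most $\lambda_i$, and the first is at most

$$
I(A_i,E_i;B_{i-1}|E^{i-1})=I(A_i;B_{i-1}|E^{i-1}).
$$

Since $S_i$ is independent of the past, this equals

$$
I(A_{i-1},K_i;B_{i-1}|E^{i-1})\le\Phi_{i-1}+H(K_i).
$$

The bound on $\lambda_i$ follows by dropping $B_{i-1}$. ∎

For any sequence of codes with vanishing error, Fano's inequality and Lemma 3 give

$$
H(M)\le I(M;E^n)+\sum_iH(K_i)+\sum_i\lambda_i+o(n). \tag{9}
$$

Also, $I(M;Y_i,S_i|B_{i-1})=I(M;Y_i|B_{i-1},S_i)\le I(X_i;Y_i|S_i)$. Hence, for every $u$,

$$
H(M)\le I(M;B_u)+\sum_{i>u}J(P^{(i)})+o(n), \tag{10}
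$$

where $P^{(i)}$ is the law of $(X_i,Y_i,S_i)$.

*The bound under (R1).* Eve's observations do not affect the legitimate parties. So for any two messages $m,m'$, perfect secrecy means that

$$
\sum_{g^n}\big[p(g^n|m)-p(g^n|m')\big]\prod_ip(z_i|g_i)=0\quad\text{for all }z^n.
$$

A Kronecker power of a matrix with independent rows has independent rows. Thus the bracket vanishes, and

$$
I(M;G^n)=0. \tag{11}
$$

Apply (9) with $E=G$, so that $\lambda_i\le\Lambda(P^{(i)})$, and apply (10) with $u=0$. Concavity of $J$ and $\Lambda$ then gives (5).

*The bound under (R1) and (R2).* Choose $0=t_0\le\dots\le t_{b+1}=n$ so that feedback is sent only before the channel uses $t_j+1$. Empty blocks are allowed, and $K_{n+1}$ is taken to be constant. Fix $j$ and put

$$
t=t_j,\qquad u=t_{j+1},\qquad \Xi=(X_i,S_i)_{t<i\le u}.
$$

There is no feedback inside this block, so $\Xi$ is a function of $(A_t,K_{t+1},S_{t+1}^u)$. Given $(M,B_t,\Xi)$, the outputs of the block therefore have the product law $\prod_iW(y_i|x_i,s_i)$. Now (11) implies

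$$
\sum_\xi\big[p(g^t,\xi|m)-p(g^t,\xi|m')\big]\prod_{i=t+1}^up(g_i|x_i,s_i)=0\quad\text{for all }g^u.
$$

The matrix $p(z|x,s)$ factors through $p(g|x,s)$, so (R2) forces the latter to have independent rows. The bracket again vanishes:

$$
I(M;G^t,\Xi)=0. \tag{12}
$$

Thus the message must stay secret even if Eve is given all inputs and states of the current block. It follows that

$$
\begin{aligned}
I(M;B_u)&\overset{(a)}{\le}I(M;B_t,\Xi)\\
&\overset{(b)}{=}I(M;B_t|G^t,\Xi)\\
&\le I(M,\Xi;B_t|G^t)\\
&\overset{(c)}{\le}I(A_t,K_{t+1};B_t|G^t)\\
&\overset{(d)}{\le}nR_f+b+\sum_{i\le t}\Lambda(P^{(i)}).
\end{aligned}
$$

Here (a) uses the product law, and (b) uses (12) and the fact that $B_t$ determines $G^t$. Step (c) holds because $S_{t+1}^u$ is independent of the past. Step (d) is Lemma 3 with $E=G$.

Let $\tau_j=(t_{j+1}-t_j)/n$, and let $P_j$ be the average of $P^{(i)}$ over block $j$. Substituting into (10) and using concavity within each block gives

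$$
\tfrac1nH(M)\le R_f+c_j+o(1)\quad\text{for every }j.
$$

Taking $u=0$ in (10) gives $\frac1nH(M)\le\sum_j\tau_jJ(P_j)+o(1)$. This proves Theorem 2. ∎

## VII. Special Cases

### A. Feedback Carrying Only a Fresh Key

Feedback generated without looking at Bob's observations can all be sent before the first channel use. Under (R1) and (R2), it therefore achieves at most

$$
\Psi_0(R_f)=\min\{\max_PJ(P),\ R_f\}.
$$

This use of the link is optimal in (1). Under perfect secrecy and these rank conditions, it gains no key from the state or the noise, whatever the encoder.

### B. A Single Feedback Bit

Theorem 1 gives $C_p(0,1)\ge\frac12\min\{J(P),\Lambda_0(P)\}$ for every $P$. Recall that $\Lambda_0(P)>0$ whenever $\Lambda(P)>0$. Comparing with (5), we find that under (R1),

$$
C_p(0,1)>0\iff\lim_{R_f\downarrow0}C_p(R_f)>0\iff\max_P\min\{J(P),\Lambda(P)\}>0.
$$

### C. State Information Only at the Legitimate Decoder

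A state $T$ known only to Bob is modeled by including it in $Y$ and taking $S$ constant.

Let $T$ be Bernoulli$(q)$ with $0<q<\frac12$. Let the main channel be BSC$(\alpha)$ when $T=0$ and BSC$(1-\alpha)$ when $T=1$, where $0\le\alpha<\frac12$. Eve observes its output through a BSC$(p_z)$ with $p_z\ne\frac12$. Equivalently, Bob observes

$$
Y=(Y',G),\qquad Y'=X\oplus N,\qquad G=Y'\oplus T,
$$

where $N$ is Bernoulli$(\alpha)$ and independent of $T$.

Both rank conditions hold. At $R_f=0$, the bound (5) equals $\Lambda^*=h(\alpha*q)-h(\alpha)$. If $\alpha=0$, condition (ii) holds, so $C_p(0,b)$ is given by (6) and tends to $\Lambda^*$. For $\alpha>0$, this limit can no longer be reached.

**Theorem 3.** *For this channel with $0<\alpha<\frac12$,*

$$
0<\lim_{R_f\downarrow0}C_p(R_f)<h(\alpha*q)-h(\alpha).
$$

*Proof.* Positivity follows from Section VII-B, and the limit is at most $\Lambda^*$ by Theorem 2. Suppose it equals $\Lambda^*$. A diagonal argument then gives perfectly secret codes with vanishing error, $o(n)$ feedback bits, and $H(M)\ge n\Lambda^*-o(n)$. Write $K=K^n$.

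We will perturb Bob's observation without changing its joint law with $K$.

*Step 1: Bob's observation is nearly i.i.d.* Put $\beta_i=\Pr(Y_i'=1|B_{i-1})$. With $E=G$ in Lemma 3,

$$
\lambda_i=\Lambda^*-\mathbb E[h(\beta_i*q)-h(\beta_i)].
$$

By (9) and (11), these expectations sum to $o(n)$. The function $h(\beta*q)-h(\beta)$ is continuous, nonnegative, and zero only at $\beta=\frac12$. Hence $\sum_i\mathbb E[1-h(\beta_i)]=o(n)$, and

$$
H(Y^n|K)\ge\sum_iH(Y_i|B_{i-1})-H(K)=n(1+h(q))-o(n).
$$

Let $\pi$ be the law of $Y$ under a uniform input. For any input, $\mathbb E[-\log\pi(Y_i)]=1+h(q)$. Therefore

$$
D(P_{Y^n|K}\|\pi^n|P_K)=o(n).
$$

*Step 2: The perturbation.* Marton's inequality [20] states that any law $\nu$ can be coupled with a product law $\pi^n$ at expected Hamming distance at most $\sqrt{(n\ln2/2)\,D(\nu\|\pi^n)}$. Fix such a coupling for each $P_{Y^n|K=k}$, and use it to draw $\bar Y^n$ from $(K,Y^n)$. By Step 1 and Jensen's inequality, the expected distance is $o(n)$.

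Let $\Theta$ exchange the two components at each position with probability $\epsilon$, independently across positions and of everything else. Since $\pi$ is symmetric, $\Theta\bar Y^n$ still has law $\pi^n$ given $K$. Use the same coupling in reverse to draw $\tilde Y^n$ from $(K,\Theta\bar Y^n)$.

Then $(K,\tilde Y^n)$ has the same law as $(K,Y^n)$. Moreover, $\tilde Y^n$ is at expected distance $o(n)$ from $Y^{*n}:=\Theta Y^n$. By Fano's inequality at each position, each of these two sequences has entropy $o(n)$ given the other. The same holds for their second components, $\tilde G^n$ and $G^{*n}$.

*Step 3: The divergence is quadratic in $\epsilon$.* Let $\mathsf P$ and $\tilde{\mathsf P}$ be the laws of $(\omega,K,Y^n)$ and $(\omega,K,\tilde Y^n)$. We have

$$
\mathsf P(\omega,k^n,y^n)=p(\omega)\prod_ip(k_i|y^{i-1},k^{i-1})\,W(y_i|x_i(\omega,k^i)).
$$

Since $(K,\tilde Y^n)$ and $(K,Y^n)$ have the same law,

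$$
D(\tilde{\mathsf P}\|\mathsf P)=\sum_iH(K_i|Y^{i-1},K^{i-1})-\sum_i\mathbb E\log W(\tilde Y_i|X_i)-H(K,\tilde Y^n|\omega).
$$

The first sum is $o(n)$. All entries of $W$ are positive, so by Step 2, replacing $\tilde Y^n$ with $Y^{*n}$ changes the other terms by $o(n)$.

Given $(\omega,K^i,Y^{*,i-1})$, the symbol $Y_i^*$ has law $W_\epsilon(\cdot|X_i)$. Here $W_\epsilon=(1-\epsilon)W+\epsilon W'$, and $W'$ is $W$ with its output components exchanged. The chain rule gives $H(K,Y^{*n}|\omega)\ge\sum_iH(Y_i^*|X_i)$. Hence

$$
D(\tilde{\mathsf P}\|\mathsf P)\le n\max_xD\big(W_\epsilon(\cdot|x)\|W(\cdot|x)\big)+o(n)\le nc\epsilon^2+o(n).
$$

The last step bounds divergence by $\chi^2$-divergence, and $c$ depends only on $\alpha$ and $q$.

*Step 4: The leakage is linear in $\epsilon$.* By (11), $\mathsf P_{MG^n}$ is a product law. Data processing therefore gives

$$
I(M;\tilde G^n)\le D(\tilde{\mathsf P}_{MG^n}\|\mathsf P_{MG^n})\le D(\tilde{\mathsf P}\|\mathsf P).
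$$

By Steps 2 and 3, $I(M;G^{*n})\le nc\epsilon^2+o(n)$.

Now $G_i^*$ is $Y_i'$ plus independent Bernoulli noise of parameter $q_\epsilon=(1-\epsilon)q$. With $E=G^*$ in Lemma 3,

$$
\lambda_i\le I(X_i;Y_i')-I(X_i;G_i^*)\le h(\alpha*q_\epsilon)-h(\alpha).
$$

Substituting into (9) and letting $n\to\infty$ yields

$$
h(\alpha*q)-h(\alpha*q_\epsilon)\le c\epsilon^2.
$$

The left side vanishes at $\epsilon=0$ and has a positive derivative there. This is a contradiction for small $\epsilon$. ∎

## VIII. Conclusions

We determined the perfect secrecy capacity of the degraded channel of Cohen and Cohen at every positive feedback rate, provided $p(z|y)$ has independent rows. When $p(z|x,s)$ has independent rows as well, we determined it for every number of feedback rounds and every finite budget of feedback bits. In the optimal scheme, Bob sends a fresh key and also accepts or rejects each key drawn from the channel.

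Some cases remain open. We have no general matching converse without (R1), nor for a fixed number of rounds without (R2). For the channel of Theorem 3, we know that (5) is loose at small $R_f$, but not the exact capacity. Finally, Bob's acceptance rule is randomized and uses the exact law of the state and main channel. We do not know whether a decoder without randomness can always achieve the same rates.
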